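\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\X{\mathbf X}
\def\Q{\mathbf Q}
\def\K{\mathcal K}
\def\C{\mathcal C}
\def\Sub{\mathcal S}
\def\HH{\mathcal H}
\def\O{\mathcal O}
\def\tO{\widetilde{\mathcal O}}
\def\hb{\hat\beta}
\def\nnz{\mathrm{nnz}}
\def\poly{\mathrm{poly}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Newton-Stein without Smoothness or Gaussianity:\\
{\Large Fitting GLMs with arbitrary covariates in few passes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of fitting a generalized linear model to high accuracy from $n$ observations in dimension $p$, with $n\gg p\gg1$. Newton-type methods need few passes over the data when the loss is smooth. For non-smooth losses and arbitrary covariates, the known bounds on the number of passes are polynomial in $p$ or in the inverse accuracy. We show that one random number per observation, a noisy response or offset, removes both dependencies. For arbitrary convex Lipschitz losses, covariates in the unit ball, coefficients of norm at most $R$, and offsets with noise level $\sigma$, our algorithm needs $\tO((R/\sigma)^{2/3})$ passes and $\tO(\poly(p))$ memory. We prove that the exponent $2/3$ cannot be improved. In a regression model, the number of passes becomes logarithmic. In particular, for every design $\X$ and polynomially bounded $R$, quantile regression reduces exactly to a small linear program in a constant number of passes and $\O(\nnz(\X))+\poly(p)$ operations. The analysis rests on a Stein-type lemma for finite differences.
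\end{abstract}

\section{Introduction}

Generalized Linear Models (GLMs) are fitted by minimizing a sum of convex functions of linear predictors,
\begin{equation}\label{eq:loss}
\ell(\beta)=\sum_{i=1}^n f_i(\<x_i,\beta\>),\qquad \beta\in\R^p .
\end{equation}
Quantile regression, robust regression, support vector machines and penalized forms of linear programs have the same structure. When $n\gg p\gg1$, the dominant expense is reading the design matrix $\X$, whose rows are the $x_i$. One would like an algorithm that reads $\X$ a few times, spends about the cost of a gradient each time, and does the rest of its work on objects whose size depends only on $p$.

The Newton-Stein method of Erdogdu \cite{erdogdu} pursues this goal by treating curvature as something to be estimated. It replaces the Hessian by an estimate of its expectation, which Stein's lemma \cite{stein} reduces to a covariance matrix and two scalars. Its guarantee has two restrictions. The contraction factor contains a distance between the law of the covariates and a Gaussian law, and the loss must have bounded derivatives of orders two to five. Weakening the assumptions on the loss is posed as a question in \cite{erdogdu}.

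If both restrictions are dropped, \eqref{eq:loss} contains linear programming. In that generality, the known high-accuracy bounds on the number of passes grow polynomially with $p$, and we know of no algorithm with running time $\tO(\nnz(\X)+\poly(p))$, even for least absolute deviations. We show that both restrictions can nevertheless be dropped if each $f_i$ is translated by an independent random amount. In regression, the response supplies this translation. Our results are the following.
\begin{itemize}
\item We prove a Stein-type lemma for truncated second differences, valid for every convex function. It leads to a method that combines the exact gradient with a sub-sample of the curvature, and takes no second derivatives.
\item Let $\|x_i\|_2\le1$, let the $f_i$ be arbitrary convex Lipschitz functions, and let the translations have scale $\sigma$. We minimize $\ell$ over a ball of radius $R$ to high accuracy with
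\[
\tO\big((R/\sigma)^{2/3}\big)\ \text{ passes, each costing }\ \tO\big(\nnz(\X)+\poly(p)\big).
\]
\item For the hinge loss, every algorithm with $\tO(\poly(p))$ bits of memory needs $\widetilde\Omega((R/\sigma)^{2/3})$ passes. Without the translations it needs $\widetilde\Omega(p^{1/3})$ passes, so some randomness is necessary.
\item In a regression model with independent, possibly heavy-tailed errors, the dependence on $R/\sigma$ becomes logarithmic. The total cost is then $\tO(\nnz(\X)+\poly(p))$ for every design, with no condition on its rank, conditioning or leverage scores. For quantile regression we obtain the exact solution, and can remove the logarithmic factors from the leading term.
\end{itemize}

Sections \ref{sec:related} and \ref{sec:notation} cover earlier work and notation, and Section \ref{sec:glm} specifies the model. Section \ref{sec:method} develops the method. The theorems are stated in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:discussion}. All proofs are in the Appendix.

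\subsection{Related work}\label{sec:related}

For smooth losses, curvature can be estimated through Stein's lemma \cite{erdogdu,ebd}, by sub-sampling \cite{em}, or by sketching \cite{pw}. The surrogate that we minimize, an exact linear term plus a sampled remainder, is familiar from distributed optimization of smooth functions \cite{dane}. Carmon et al.\ \cite{ball} obtained the exponent $2/3$ for functions whose Hessian is stable on small balls. Our outer loop is a version of their ball acceleration, written as a contracting proximal method \cite{dn}. What is new here is that a small ball can be handled in logarithmically many passes when there is no Hessian at all.

For non-smooth losses in the worst case, cutting plane methods use $\tO(p)$ subgradients, and Clarkson's algorithm for linear programs uses $\O(p\log n)$ rounds \cite{clarkson,akz}. Interior point methods solve linear programs in time $\tO(\sqrt p\,(\nnz(\X)+p^2))$ \cite{ls} or $\tO(np+p^{2.5})$ \cite{bll}. For general losses given by barriers, Liu et al.\ \cite{liu} obtain $\tO(np+p^6\sqrt n)$. The last two bounds are nearly linear only for dense designs, and all three use polynomially many iterations.

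Row sampling runs in input-sparsity time, but its sample size is polynomial in the inverse accuracy \cite{ymm,lwyz,jlls}. Iterative refinement gives high accuracy for $\ell_s$ regression with $s>1$ \cite{jlls}, and does not cover losses with kinks. Our sampling probabilities are sensitivities in the sense of \cite{lsch}, computed on a shrinking sublevel set as in importance weighted active learning \cite{iwal}. The main task of our analysis is to bound their sum.

The closest statistical precedent is due to Portnoy and Koenker \cite{pk}. They speed up quantile regression by aggregating the observations whose residual signs can be predicted from a pilot estimate, and we use this aggregation in our last step. Their analysis, like that of the multi-round estimator in \cite{clz}, needs a well-spread design. Finally, Theorem \ref{thm:bounded} is a smoothed analysis in the sense of \cite{st}, in which only the right-hand sides are perturbed, as in \cite{ks}.

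\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $B_p(R)$ for the closed Euclidean ball of radius $R$ about the origin. The quantity $\nnz(\X)$ is $n$ plus the number of non-zero entries of $\X$. The symbol $\poly$ stands for a universal polynomial, and $\tO,\widetilde\Omega$ hide powers of the logarithm $L$ defined in \eqref{eq:L}. An $\epsilon$-minimizer is a feasible point whose value is within $\epsilon$ of the minimum. For convex $f:\R\to\R$, $f'$ is any subgradient, $f''$ is the second derivative as a measure, and
\[
\Delta_hf(\eta)=f(\eta+h)+f(\eta-h)-2f(\eta).
\]
This second difference is non-negative, and non-decreasing in $h\ge0$.

\section{Generalized Linear Models with Random Offsets}\label{sec:glm}

We minimize \eqref{eq:loss} over $B_p(R)$, where
\begin{equation}\label{eq:model}
f_i(\eta)=\phi_i(z_i-\eta).
\end{equation}
The covariates $x_i$ and the convex functions $\phi_i$ are deterministic. The \emph{offsets} $z_1,\dots,z_n$ are independent random variables, observed as part of the data. Throughout, $\|x_i\|_2\le1$ and each $\phi_i$ is $1$-Lipschitz. The first normalization is absorbed into $R$. The second rescales the tolerance, which enters our bounds only through its logarithm.

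In regression, $z_i$ is the response and $\phi_i$ is the loss applied to the residual. A canonical GLM with cumulant generating function $\Psi$, response $y_i$ and offset $-z_i$ corresponds to $\phi_i(u)=\Psi(-u)+y_iu$. The choice $\phi_i(u)=\max\{u,0\}$ gives a support vector machine with perturbed margins, or the penalty for linear inequalities with perturbed right-hand sides. We ask only that a small shift does not change the law of an offset by much.

\begin{definition}
Let $\sigma>0$ and $\kappa\ge1$. A random variable $z$ is \emph{$(\sigma,\kappa)$-flat} on $J\subset\R$ if
\[
\P(z+s\in A)\le\kappa\,\P(z\in A)+1/n\qquad\text{for all Borel }A\subset J\text{ and }|s|\le\sigma .
\]
If $J$ is not mentioned, then $J=\R$.
\end{definition}

This is the inequality used to define differential privacy. A variable with a $(1/\sigma)$-Lipschitz log-density is $(\sigma,e)$-flat, which covers the Laplace, logistic and Student families. A normal variable with standard deviation $s$ is $(s/\sqrt{8\log n},e)$-flat, since under such a shift the log-likelihood ratio exceeds $1$ with probability at most $1/n$. The locations of the $z_i$ are unrestricted.

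A \emph{pass} is one sequential reading of the observations. We count arithmetic operations on real numbers, and charge one unit for a random draw or an evaluation of $f_i$ or $f_i'$. A stored observation takes $\O(p)$ words.

\section{Remainder Sampling Method}\label{sec:method}

Fix a point $c$, and let $\eta_i=\<x_i,c\>$ and $g=\sum_if_i'(\eta_i)x_i$. Then
\begin{equation}\label{eq:rem}
\ell(\beta)=\ell(c)+\<g,\beta-c\>+\sum_{i=1}^nD_i(\beta),\qquad
D_i(\beta)=f_i(\<x_i,\beta\>)-f_i(\eta_i)-f_i'(\eta_i)\<x_i,\beta-c\>.
\end{equation}
One pass gives the first two terms. Newton-type methods approximate the remainder $\sum_iD_i$ by a quadratic form. For a non-smooth loss this cannot work at all scales, because a few kinks may determine the minimizer. We therefore estimate the remainder itself, by a weighted sub-sample.

Suppose the minimizers are known to lie in a convex set $\K$ on which $\ell$ is within $E$ of its minimum, and suppose $|\<x_i,\beta-c\>|\le h_i$ on $\K$. Then $0\le D_i\le\Delta_{h_i}f_i(\eta_i)$ on $\K$. This suggests keeping observation $i$ with probability about $\chi_i(\eta_i,h_i)$, where
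\begin{equation}\label{eq:chi}
\chi_i(\eta,h)=\min\{1,\ \Delta_hf_i(\eta)/T\}
\end{equation}
and the threshold $T$ is a small multiple of $E$. The resulting model is accurate enough to replace $\K$ by a smaller sublevel set.

Algorithm \ref{alg} iterates this step. It minimizes $F=\ell+\psi$ over a compact convex set $\C$, where $\psi$ is zero or a convex quadratic. A scaling matrix $\Q^t$ describes the shape of the current set, and the widths $h_i$ are read from a few random directions. The parameters are an integer $2\le q\le n$, a large absolute constant $C_1$, and
\begin{equation}\label{eq:par}
\varrho=\sqrt p\,(p+1),\quad \lambda=qp(p+1),\quad m=\Big\lceil\frac{C_1L}{\log q}\Big\rceil,\quad E_t=q^{-t}E_0,\quad T_t=\frac{E_t}{C_1q^2\varrho pL}.
\end{equation}

\begin{algorithm}[t]
\caption{Remainder sampling}\label{alg}
\textbf{Input:} $\C$, $\psi$, a tolerance, a bound $E_0\ge\max_\C F-\min_\C F$, and a cap $\bar h\in(0,\infty]$ such that $|\<x_i,\beta-\beta'\>|\le\bar h$ for all $i$ and all $\beta,\beta'\in\C$.

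Set $\K_0=\C$. For $t=0,1,\dots$, as long as $E_t$ exceeds the tolerance:
\begin{enumerate}[itemsep=2pt]
\item Find $\hb^t$ and $\Q^t$ with $\hb^t+\Q^tB_p(1)\subset\K_t\subset\hb^t+\Q^tB_p(\varrho)$.
\item Draw $u_1,\dots,u_m$ independently and uniformly from the unit sphere. Set $v_j=\Q^tu_j$.
\item In one pass, compute $\ell(c)$ and $g$ of \eqref{eq:rem} at $c=\hb^t$. In the same pass, put each $i$ into $S_t$ independently with probability
\[
\pi_i=\min\Big\{1,\ \frac1n+\frac{\Delta_{h_i}f_i(\eta_i)}{T_t}\Big\},\qquad h_i=\min\Big\{\bar h,\ \lambda\max_{j\le m}|\<x_i,v_j\>|\Big\}.
\]
\item Let $M_t(\beta)=\psi(\beta)+\ell(c)+\<g,\beta-c\>+\sum_{i\in S_t}D_i(\beta)/\pi_i$. Let $\widehat M_t$ be its value at an $(E_{t+1}/6)$-minimizer over $\K_t$.
\item Set $\K_{t+1}=\{\beta\in\K_t:\ M_t(\beta)\le\widehat M_t+E_{t+1}/2\}$.
\end{enumerate}
\textbf{Output:} a point of the last set $\K_t$.
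\end{algorithm}

For any fixed data set, the algorithm is correct with high probability. The difficulty is the size of $S_t$. Since $c\pm v_j\in\K_t$, the second differences along $v_j$ add up to at most $2E_t$. The sampling probabilities, however, involve a chord that is $\lambda$ times longer. In the worst case all $n$ kinks lie just beyond the short chord, and every observation is stored.

Random offsets rule this out. Stein's lemma transfers an infinitesimal shift from a function to a density. The next lemma transfers finite shifts, and so needs no derivatives.

\begin{lemma}[Stein-type lemma]\label{lem:stein}
Let $\phi_i$ be any convex function, and let $z_i$ be $(\sigma,\kappa)$-flat on the set $\eta+\operatorname{supp}\phi_i''+[-\sigma,\sigma]$. For every $T>0$, every integer $\lambda\ge1$, and all $0\le h\le h'\le\min\{\sigma,\lambda h\}$,
\[
\E\,\chi_i(\eta,h')\le\lambda^2\big(\kappa\,\E\,\chi_i(\eta,h)+1/n\big).
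\]
\end{lemma}

On average, then, the curvature of a convex function grows with the length of the chord no faster than that of a parabola. It matters that this holds \emph{after truncation}. The variables $\chi_i$ lie in $[0,1]$, so their sums concentrate uniformly over all chords, whatever the design. Observations of high leverage need no separate treatment, since each contributes at most one.

\section{Theoretical results}\label{sec:theory}

We first treat general losses and give a matching lower bound. We then specialize to regression.

\subsection{Preliminaries}

Let $n\ge2$, let $\epsilon$ be the tolerance, and let $\delta\le1/2$ be the failure probability. We assume $\sigma,\epsilon\le R$ and define
\begin{equation}\label{eq:L}
L=\log\frac{np\kappa R}{\delta\min\{\sigma,\epsilon\}}.
\end{equation}
Probabilities refer to both the offsets and the draws of the algorithm. The function being minimized is always the realized objective $\ell$, so $\epsilon$ may be far below the noise level.

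\subsection{Bounded covariates}

\begin{theorem}\label{thm:bounded}
Let $x_1,\dots,x_n\in B_p(1)$ and the convex $1$-Lipschitz functions $\phi_1,\dots,\phi_n$ be arbitrary. Let the offsets be independent and $(\sigma,\kappa)$-flat. There is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-minimizer of $\ell$ over $B_p(R)$ after
\[
\O\big((R/\sigma)^{2/3}L^3\big)
\]
passes. It uses $\O(L\,\nnz(\X))+\poly(p,\kappa,L)$ operations per pass and $\poly(p,\kappa,L)$ words of memory.
\end{theorem}

The algorithm calls Algorithm \ref{alg} on a sequence of sets of diameter at most $\sigma$. Up to logarithms, the number of passes equals the bound of \cite{ball} for smooth losses with $|f_i'''|\le f_i''/\sigma$. The next theorem shows that the exponent is the right one.

\begin{theorem}\label{thm:lower}
For all sufficiently large integers $k$ and all integers $N\ge k^4$, there is a family of instances with the following properties. They have $\phi_i(u)=\max\{u,0\}$, $R=1$, $n=\Theta(kN)$ and $p=\O(k^3\log N)$. The offsets are $z_i=c_i+\sigma\xi_i$, with deterministic $c_i$ and independent standard Laplace $\xi_i$. Suppose
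\[
0\le\sigma\le\sigma_k:=\frac{k^{-3/2}}{300\log(100n)}.
\]
If a randomized algorithm makes at most $k/2-1$ passes, and on each instance returns a $\sigma_k$-minimizer with probability at least $0.9$, then it uses $\Omega(n/k^4)$ bits of memory.
\end{theorem}

Take $N$ to be a large fixed power of $k$. Then $n/k^4$ exceeds any prescribed polynomial in $p$ and $L$. With that much memory, the choice $\sigma=\sigma_k$ forces $\widetilde\Omega(\sigma^{-2/3})$ passes, and the choice $\sigma=0$ forces $\widetilde\Omega(p^{1/3})$ passes, where $L$ is computed with $\sigma_k$.

\subsection{Regression with arbitrary covariates}

Now let $z_i=y_i=\<x_i,\beta^\circ\>+\xi_i$, with $\beta^\circ\in B_p(R)$ and independent errors $\xi_i$. Let every $\phi_i$ equal a convex $1$-Lipschitz loss $\rho$. We choose units so that $\sigma=1$, write $H(s)=\min\{s^2,|s|\}$, and assume the following for each $i$.
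\begin{enumerate}[label=(R\arabic*),itemsep=1pt]
\item $\kappa^{-1}H(s)\le\E[\rho(\xi_i-s)-\rho(\xi_i)]\le\kappa H(s)$ for all $s\in\R$.
\item $\xi_i$ is $(1,\kappa)$-flat on $\operatorname{supp}\rho''+[-2,2]$.
\item $\E|\xi_i|^{1/2}\le\kappa$.
\end{enumerate}
Condition (R1) says that the expected loss has a non-degenerate minimum at the true predictor. The errors need not be identically distributed, and (R3) allows Cauchy tails. None of the conditions involves $\X$.

\begin{theorem}\label{thm:reg}
Assume (R1)--(R3). Run Algorithm \ref{alg} with $\C=B_p(R)$, $\psi=0$, $E_0=2nR$, $\bar h=\infty$ and tolerance $\epsilon$. With probability at least $1-\delta$, it returns an $\epsilon$-minimizer of $\ell$ after $\O(L/\log q)$ passes. It uses
\[
\O\big((L/\log q)^2\,\nnz(\X)\big)+\poly(p,q,\kappa,L,1/\delta)
\]
operations in total, and $\poly(p,q,\kappa,L,1/\delta)$ words of memory.
\end{theorem}

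Here $R$, and with it the scale of the covariates, enters only through $L$. For the check loss $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$, one more pass identifies the exact solution.

\begin{corollary}\label{cor:qr}
Let $\rho=\rho_\tau$. Suppose that $\P(\xi_i\le0)=\tau$, that $\E|\xi_i|^{1/2}\le\kappa_0$, and that on $[-3,3]$ each $\xi_i$ has a density with values in $[1/\kappa_0,\kappa_0]$. Put $\kappa=2\kappa_0^2$ and $\epsilon=1/n$. With probability at least $1-\delta$, and within the bounds of Theorem \ref{thm:reg}, one can find $g\in\R^p$ and a set $S$ of size $\poly(p,q,\kappa,L,1/\delta)$ such that
\begin{equation}\label{eq:reduced}
\<g,\beta\>+\sum_{i\in S}\rho_\tau(y_i-\<x_i,\beta\>)
\end{equation}
has exactly the same minimizers over $B_p(R)$ as $\ell$.

In particular, fix $\kappa_0$, $\delta$ and $\alpha>0$, and let $p\le n$ and $R\le n^{\O(1)}$. Then $\O(1)$ passes and $\O(\nnz(\X)+\poly(p))$ operations suffice, with $|S|=\O(n^\alpha\poly(p))$.
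\end{corollary}

If all minimizers lie in the interior of the ball, the constraint can be dropped, and minimizing \eqref{eq:reduced} is a linear program.

\subsection{Algorithm parameters}

\begin{itemize}
\item \textbf{Contraction factor.} Each pass divides the bound on the optimality gap by $q$. The choice $q=2$ gives the smallest memory bound. A small power of $n$ gives inverse polynomial accuracy in a constant number of passes.
\item \textbf{Sub-sample size.} This is not an input, because Step 3 adapts it to the data. In Theorem \ref{thm:bounded} it is $\O(\kappa p^{6.5}L^2)$ per pass.
\item \textbf{Noise level.} Theorem \ref{thm:bounded} uses $\sigma$ as the diameter of a trust region. In Theorem \ref{thm:reg}, the algorithm needs to know nothing about the errors beyond an upper bound on $L$.
\end{itemize}

\section{Discussion}\label{sec:discussion}

The premise of the Newton-Stein method is that randomness in the data makes curvature cheap to estimate. We have shown that this requires neither random covariates nor a differentiable loss. One flat offset per observation is enough, and Theorem \ref{thm:lower} shows that it cannot simply be omitted.

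There are three limitations. The polynomials in $p$ have high degree, which we have not tried to optimize, and we report no experiments. The theorems do not cover classification problems without offsets. Finally, the upper bounds count real numbers while the lower bound counts bits, and we have not carried out a rounding analysis of the algorithm. It would be interesting to know whether $\tO(p)$ stored observations suffice in Theorem \ref{thm:reg}.

\appendix

\section{Proof of Stein-type lemma}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
If $h=0$, then $h'=0$ and there is nothing to prove. Otherwise let $k=\lceil h'/h\rceil$, so that $k\le\lambda$ and $(k-1)h<h'\le\min\{kh,\sigma\}$. The second difference of the sequence $j\mapsto\max\{k-|j|,0\}$ equals $1$ at $\pm k$, equals $-2$ at $0$, and vanishes elsewhere. Summation by parts gives
\[
\Delta_{h'}f_i(\eta)\le\Delta_{kh}f_i(\eta)=\sum_{|j|<k}(k-|j|)\,\Delta_hf_i(\eta+jh).
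\]
The coefficients are positive integers with sum $k^2$, and $u\mapsto\min\{1,u/T\}$ is increasing and subadditive on $[0,\infty)$. Hence
\begin{equation}\label{eq:tent}
\chi_i(\eta,h')\le\sum_{|j|<k}(k-|j|)\,\chi_i(\eta+jh,h).
\end{equation}
Let $G(z)=\min\{1,\Delta_h\phi_i(z-\eta)/T\}$, so that $\chi_i(\eta+s,h)=G(z_i-s)$. The function $G$ takes values in $[0,1]$ and vanishes outside $\eta+\operatorname{supp}\phi_i''+[-h,h]$. Apply flatness to the sets $\{G>u\}$ and integrate over $u\in(0,1)$. This gives $\E G(z_i-s)\le\kappa\E G(z_i)+1/n$ for $|s|\le\sigma$. Taking expectations in \eqref{eq:tent} completes the proof.
\end{proof}

\section{Preliminary tools}

We use the inequalities of Hoeffding and Bernstein. We also use the fact that every subset of $B_p(R)$ has an $s$-net of at most $(1+2R/s)^p$ of its own points. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\E e^{Z}\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Therefore
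\begin{equation}\label{eq:chernoff}
\P(Z\ge2\E Z+u)\le e^{-u},\qquad \P(\E Z\ge2Z+2u)\le e^{-u}.
\end{equation}
Steps 1 and 4 of Algorithm \ref{alg} are carried out by the ellipsoid method.

\begin{lemma}[{\cite[Chapters 3 and 4]{gls}}]\label{lem:gls}
Let $\K\subset B_p(R)$ be a compact convex set that contains a ball of radius $r$ and is given by a separation oracle. With $\poly(p,\log(2R/r))$ operations and oracle calls, one can compute $c$ and $\Q$ such that
\[
c+\Q B_p(1)\subset\K\subset c+\Q B_p\big(\sqrt p\,(p+1)\big).
\]
Given values and subgradients of a convex $G$-Lipschitz function, one can compute an $s$-minimizer over $\K$ with $\poly(p,\log(2R/r),\log(2+GR/s))$ operations and calls.
\end{lemma}

In Appendices \ref{app:lemmas} and \ref{app:main}, units are such that $R=1$ or $\sigma=1$. Thus $1\le R\le e^L$ and $\sigma,\epsilon\ge e^{-L}$. An event is \emph{overwhelming} if its complement has probability at most $e^{-C_0L}$, where $C_0$ can be any prescribed constant once $C_1$ and the constants in our conclusions are large enough. An intersection of $e^{\O(L)}$ such events is again overwhelming.

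A call of Algorithm \ref{alg} is \emph{admissible} if two conditions hold. First, $\C\subset B_p(R)$ is an intersection of at most two balls and contains a ball of radius $e^{-\O(L)}$. Second, $E_0$, the inverse tolerance, and the Lipschitz constant of $\psi$ on $B_p(R)$ are at most $e^{\O(L)}$. For such a call, let $F_*=\min_\C F$ and
\[
\Sub(E)=\{\beta\in\C:F(\beta)\le F_*+E\},\qquad
N_T(c,v)=\sum_{i=1}^n\chi_i\big(\<x_i,c\>,\min\{\bar h,|\<x_i,v\>|\}\big).
\]
If $c\pm v\in\Sub(E)$, then $c,v\in B_p(R)$, and the convexity of $\psi$ gives
\begin{equation}\label{eq:short}
N_T(c,v)\le\frac{F(c+v)+F(c-v)-2F(c)}T\le\frac{2E}T .
\end{equation}

\section{Main lemmas}\label{app:lemmas}

\subsection{Correctness for fixed data}

\begin{lemma}\label{lem:correct}
Fix the data and an admissible call. With overwhelming probability, the following hold for every $t$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
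\item $\Sub(E_t/6)\subset\K_t\subset\Sub(E_t)$.
\item $|\<x_i,\beta-\hb^t\>|\le h_i$ for all $i\in[n]$ and $\beta\in\K_t$.
\item $|S_t|\le2\sum_{j\le m}N_{T_t}(\hb^t,\lambda v_j)+\O(L)$.
\end{enumerate}
On this event the output meets the tolerance. The call makes $\O(L/\log q)$ passes of $\O(m\,\nnz(\X))$ operations each. Its remaining work and its memory are polynomial in $p$, $L$ and $\max_t|S_t|$.
\end{lemma}

\begin{proof}
Statement (a) holds for $t=0$. Assume it at step $t$, condition on the past, and write $c=\hb^t$.

For a fixed vector $a$ and a uniform unit vector $u$, we have $\P(|\<a,u\>|<\|a\|_2/(q\sqrt p))\le1/q$. So, outside an event of probability $nq^{-m}\le ne^{-C_1L}$, all $i$ and all $\beta\in\K_t$ satisfy
\[
|\<x_i,\beta-c\>|\le\varrho\,\|[\Q^t]^Tx_i\|_2\le\lambda\max_j|\<x_i,v_j\>|.
\]
Together with the property of $\bar h$, this proves (b). Condition on directions for which (b) holds. Since $\sum_i\pi_i\le1+\sum_jN_{T_t}(c,\lambda v_j)$, statement (c) follows from \eqref{eq:chernoff}.

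Fix $\beta\in\K_t$. The remainders are non-negative, so by (b),
\[
D_i(\beta)\le D_i(\beta)+D_i(2c-\beta)\le\Delta_{h_i}f_i(\eta_i).
\]
Hence $D_i(\beta)/\pi_i\le T_t$ whenever $\pi_i<1$. Next, let $g'=g+\nabla\psi(c)$, a subgradient of $F$ at $c$. The point $\beta'=c-(\beta-c)/\varrho$ lies in $\K_t$, so $\<g',\beta'-c\>\le F(\beta')-F(c)\le E_t$. Consequently,
\[
\sum_iD_i(\beta)\le F(\beta)-F(c)-\<g',\beta-c\>\le(1+\varrho)E_t .
\]
Thus $M_t(\beta)-F(\beta)$ is a sum of independent centered variables, bounded by $T_t$, with total variance at most $(1+\varrho)E_tT_t$. By Bernstein's inequality, for an absolute constant $c_0>0$,
\[
\P\big(|M_t(\beta)-F(\beta)|>E_{t+1}/12\big)\le2\exp\Big(-\frac{c_0E_t}{q^2\varrho T_t}\Big)=2e^{-c_0C_1pL}.
\]
Since $\pi_i\ge1/n$, the function $M_t-F$ is $2n^2$-Lipschitz. A net of $\K_t$ with mesh $E_{t+1}/(24n^2)$ has $e^{\O(pL)}$ points, with a constant that does not depend on $C_1$. Put $s=E_{t+1}/6$. A union bound shows that $|M_t-F|\le s$ on all of $\K_t$, with overwhelming probability.

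The set $\K_t$ contains a minimizer of $F$, so $F_*-s\le\widehat M_t\le F_*+2s$. If $\beta\in\Sub(s)$, then $\beta\in\K_t$ and $M_t(\beta)\le F_*+2s\le\widehat M_t+3s$, so $\beta\in\K_{t+1}$. If $\beta\in\K_{t+1}$, then $F(\beta)\le\widehat M_t+4s\le F_*+6s$. This proves (a) at step $t+1$.

There are $\O(L/\log q)$ steps, and Step 3 computes $m+1$ inner products per row. The stored models $M_0,\dots,M_{t-1}$ give a separation oracle for $\K_t$. By (a) and convexity, $\K_t$ contains the copy of $\C$ obtained by contracting it toward a minimizer by the factor $E_t/(6E_0)$. It therefore contains a ball of radius $e^{-\O(L)}$, and Lemma \ref{lem:gls} bounds the remaining work.
\end{proof}

\subsection{Uniform control of long chords}

Given deterministic closed intervals $I_i\subset\R$, let $\mathcal P_i$ be the projection onto $I_i$, and define
\[
\widetilde N_T(c,v)=\sum_{i=1}^n\chi_i\big(\mathcal P_i\<x_i,c\>,\min\{\sigma,|\<x_i,v\>|\}\big).
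\]

\begin{lemma}\label{lem:double}
Let each $z_i$ be $(\sigma,\kappa)$-flat on $I_i+\operatorname{supp}\phi_i''+[-\sigma,\sigma]$. Fix $T\ge e^{-\O(L)}$ and a positive integer $\Lambda\le e^{\O(L)}$. With overwhelming probability over the offsets,
\[
\widetilde N_T(c,\Lambda v)\le C\kappa\Lambda^2\big(\widetilde N_T(c,v)+pL\big)\qquad\text{for all }c,v\in B_p(R),
\]
where $C$ is a constant.
\end{lemma}

\begin{proof}
Fix $c$ and $v$. Apply Lemma \ref{lem:stein} with $\eta=\mathcal P_i\<x_i,c\>$, $h=\min\{\sigma,|\<x_i,v\>|\}$ and $h'=\min\{\sigma,\Lambda|\<x_i,v\>|\}$, and sum over $i$. This gives
\[
\E\widetilde N_T(c,\Lambda v)\le\Lambda^2\big(\kappa\,\E\widetilde N_T(c,v)+1\big).
\]
Both counts are sums of independent $[0,1]$-valued variables. By \eqref{eq:chernoff}, with probability at least $1-2e^{-u}$,
\[
\widetilde N_T(c,\Lambda v)\le4\kappa\Lambda^2\big(\widetilde N_T(c,v)+u\big)+2\Lambda^2+u .
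\]
The quantity $\Delta_hf_i(\eta)$ is $4$-Lipschitz in $\eta$ and $2$-Lipschitz in $h$. So each count changes by at most $1$ when $c$ and $v$ each move by at most $T/(6n\Lambda)$. A net of pairs with this mesh has $e^{\O(pL)}$ elements. Take a union bound over it, with $u$ a large multiple of $pL$.
\end{proof}

\subsection{Growth of the regression objective}

For $a\in\R^n$, let $\HH(a)=\sum_iH(a_i)$. Write $a(\beta)=\X(\beta-\beta^\circ)$.

\begin{lemma}\label{lem:growth}
Assume (R1) and (R3), and let $R\le R'\le e^{\O(L)}$. There is a deterministic $B=\poly(p,\kappa,L,1/\delta)$ such that, with probability at least $1-\delta/4$, every $\beta\in B_p(R')$ satisfies
\[
\frac{\HH(a(\beta))}{2\kappa}-B\ \le\ \ell(\beta)-\ell(\beta^\circ)\ \le\ 2\kappa\,\HH(a(\beta))+B .
\]
\end{lemma}

\begin{proof}
Let $Z_i(s)$ be $\rho(\xi_i-s)-\rho(\xi_i)$ minus its mean. By (R1), it suffices to prove
\begin{equation}\label{eq:Z}
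\Big|\sum_iZ_i(a_i)\Big|\le\frac{\HH(a)}{4\kappa}+B\qquad\text{for }a=a(\beta),\ \beta\in B_p(R').
\end{equation}
The function $Z_i$ is $2$-Lipschitz, and $Z_i(s)$ ranges over an interval of length at most $2|s|$. Also $Z_i(s)=Y-\E Y$, where $Y=\rho(\xi_i-s)-\rho(\xi_i)-\rho(-s)+\rho(0)$ satisfies $|Y|\le2\min\{|s|,|\xi_i|\}\le2|s\xi_i|^{1/2}$. By (R3) and the bound $|s|\le H(s)+1$,
\begin{equation}\label{eq:heavy}
|Z_i(s)|\le2|\xi_i|+2\kappa|s|^{1/2}\le2|\xi_i|+\frac{H(s)}{16\kappa}+17\kappa^3 .
\end{equation}

Let $D=C\kappa^2pL$ for a large constant $C$. Consider the levels $U=2^jpD$, $j\ge0$, up to the first that exceeds $2nR'$. There are $\O(L)$ of them. For each level, define the deterministic sets
\[
V_U=\{a(\beta):\beta\in B_p(R'),\ \HH(a(\beta))\le U\},\qquad J_U=\Big\{i:\max_{a\in V_U}|a_i|>U/D\Big\}.
\]

We first bound $|J_U|$. The compact set $V_U$ spans a space of dimension at most $p$. Choose a basis of that space from $V_U$ with the largest absolute determinant. By Cramer's rule, each element of $V_U$ is a combination of the basis vectors with coefficients in $[-1,1]$. So for $i\in J_U$, the $i$-th coordinate of some basis vector exceeds $U/(pD)\ge1$ in absolute value. A vector with $\HH\le U$ has at most $pD$ such coordinates. Hence $|J_U|\le p^2D$.

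For $a\in V_U$ we have $\sum_{i\notin J_U}a_i^2\le(U/D)\HH(a)\le U^2/D$. Hoeffding's inequality gives
\[
\P\Big(\Big|\sum_{i\notin J_U}Z_i(a_i)\Big|>\frac U{16\kappa}\Big)\le2e^{-D/(512\kappa^2)}.
\]
Take a union bound over the levels, and over a $1/(2n)$-net of the corresponding set of $\beta$. With probability at least $1-\delta/8$, the absolute value above is at most $U/(16\kappa)+1$ for all levels $U$ and all $a\in V_U$.

Let $J$ be the union of the sets $J_U$, so that $|J|=\O(p^2DL)$. By (R3) and Markov's inequality, with probability at least $1-\delta/8$,
\[
\sum_{i\in J}|\xi_i|\le\Big(\sum_{i\in J}|\xi_i|^{1/2}\Big)^2\le(8\kappa|J|/\delta)^2 .
\]
On both events, using \eqref{eq:heavy} for $i\in J_U$, we get $|\sum_iZ_i(a_i)|\le U/(8\kappa)+\poly(p,\kappa,L,1/\delta)$ on $V_U$. The smallest level $U\ge\HH(a)$ is at most $2\HH(a)+pD$, and \eqref{eq:Z} follows.
\end{proof}

\section{Proofs of main theorems}\label{app:main}

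\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Dividing $\beta$, the offsets and the losses by $R$, we may assume $R=1$. This leaves $L$ unchanged. Take $q=2$.

\emph{Sets of small diameter.} Consider admissible calls with $\operatorname{diam}\C\le\sigma$, $\bar h=\sigma$ and $E_0=4n$, all with the same tolerance. Apply Lemma \ref{lem:double} with $I_i=\R$ and $\Lambda=\lambda$ to the $\O(L)$ thresholds $T_t$. Here $\widetilde N_T=N_T$. The resulting event does not depend on $\C$ or $\psi$, so these may be chosen adaptively. Since $\hb^t\pm v_j\in\K_t\subset\Sub(E_t)$, Lemma \ref{lem:correct}(c) and \eqref{eq:short} give
\[
|S_t|=\O\big(m\kappa\lambda^2(E_t/T_t+pL)\big)=\O(\kappa p^{6.5}L^2).
\]
Thus each call makes $\O(L)$ passes within the claimed time and memory, with overwhelming probability. It remains to minimize $\ell$ with $\O(\sigma^{-2/3}L^2)$ such calls. We analyze the procedure on the event that they all succeed.

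\emph{Outer loop.} Set
\[
\gamma=\tfrac12\sigma^{2/3},\quad r=\sigma^{1/3},\quad A_k=\frac{(1-\gamma)^{-k}}n,\quad K=\Big\lceil\frac1\gamma\log\frac{2n}\epsilon\Big\rceil,\quad \zeta=e^{-C_2L},
\]
with $C_2$ a large constant. Then $2/\epsilon\le A_K\le e^{\O(L)}$. Start from $\beta_0=w_0=0$. For $k<K$, let $w_k^*$ be the minimizer over $B_p(1)$ of the $1$-strongly convex function
\[
G_k(w)=A_{k+1}\,\ell\big((1-\gamma)\beta_k+\gamma w\big)+\tfrac12\|w-w_k\|_2^2 .
\]
The inner loop below finds a $(\zeta^2/2)$-minimizer $w_{k+1}$, so that $\|w_{k+1}-w_k^*\|_2\le\zeta$. We then set $\beta_{k+1}=(1-\gamma)\beta_k+\gamma w_{k+1}$.

Let $\beta_*$ minimize $\ell$ over $B_p(1)$. Strong convexity of $G_k$, followed by convexity of $\ell$, gives
\begin{align*}
G_k(w_{k+1})+\tfrac12\|w_{k+1}-\beta_*\|_2^2&\le G_k(\beta_*)+3\zeta\\
&\le A_k\ell(\beta_k)+(A_{k+1}-A_k)\ell(\beta_*)+\tfrac12\|w_k-\beta_*\|_2^2+3\zeta .
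\end{align*}
With $\Phi_k=A_k(\ell(\beta_k)-\ell(\beta_*))+\frac12\|w_k-\beta_*\|_2^2$, this reads
\[
\Phi_{k+1}+\tfrac12\|w_{k+1}-w_k\|_2^2\le\Phi_k+3\zeta .
\]
We have $\Phi_0\le3/2$ and $3K\zeta\le1/2$. Therefore $\Phi_K\le2$, so $\beta_K$ is an $\epsilon$-minimizer. Also $\sum_k\|w_{k+1}-w_k\|_2^2\le4$. By Cauchy--Schwarz, the distances $d_k=\|w_k^*-w_k\|_2$ satisfy
\begin{equation}\label{eq:travel}
\sum_{k<K}d_k\le2\sqrt K+K\zeta\le3\sqrt K .
\end{equation}

\emph{Inner loop.} Put $\omega_0=w_k$. Let $\omega_j^+$ be the minimizer of $G_k$ over $B_p(1)\cap(\omega_j+B_p(r))$, and let $\omega_{j+1}$ be a $(\zeta^2/2)$-minimizer over the same set. Then $\|\omega_{j+1}-\omega_j^+\|_2\le\zeta$.

Computing $\omega_{j+1}$ takes one call of the kind considered above. Indeed, in the variable $\beta=(1-\gamma)\beta_k+\gamma w$, the feasible set lies in $B_p(1)$, has diameter at most $2\gamma r=\sigma$, and contains a ball of radius $\sigma/4$. The function $G_k/A_{k+1}$ is $\ell$ plus a convex quadratic, and it varies by at most $4n$ on that set. The tolerance $\zeta^2/(2A_K)$ suffices.

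Stop when $\|\omega_{j+1}-\omega_j\|_2\le r/2$, and return $w_{k+1}=\omega_{j+1}$. Since $\zeta\le r/4$, the constraint of radius $r$ is then inactive at $\omega_j^+$. Hence $\omega_j^+=w_k^*$, and $w_{k+1}$ is as required.

We now count the steps. By Lagrange duality, $\omega_j^+$ minimizes $G_k+\frac\nu2\|\cdot-\omega_j\|_2^2$ over $B_p(1)$ for some $\nu\ge0$. If $\nu=0$, then $\omega_j^+=w_k^*$. Otherwise $\omega_j^+$ is the image of $\omega_j$ under a proximal map, which is non-expansive and fixes $w_k^*$. In both cases $\|\omega_j^+-w_k^*\|_2\le\|\omega_j-w_k^*\|_2$. It follows that $\|\omega_j-w_k^*\|_2\le d_k+r$ for $j\le r/\zeta$.

Let $\theta=r/(d_k+r)\ge r/3$ and $e_j=G_k(\omega_j)-G_k(w_k^*)$. For $j\le r/\zeta$, the point $\omega_j+\theta(w_k^*-\omega_j)$ is feasible at step $j$. By convexity,
\[
e_{j+1}\le(1-\theta)e_j+\zeta^2/2 .
\]
We have $e_0\le e^{\O(L)}$, with a constant independent of $C_2$. So for large $C_2$, we reach $e_j\le r^2/32$ at some $j=\O(L/\theta)\le r/\zeta$, unless the loop has already stopped. Then $\|\omega_j-w_k^*\|_2\le r/4$, so $\omega_j^+=w_k^*$ and the stopping rule is met. By \eqref{eq:travel}, the total number of calls is
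\[
\O(L)\sum_{k<K}\Big(1+\frac{d_k}r\Big)=\O(L)\Big(K+\frac{\sqrt K}r\Big)=\O(\sigma^{-2/3}L^2).
\]
This is $e^{\O(L)}$, so a union bound over the calls completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
The call is admissible. Apply Lemma \ref{lem:growth} with $R'=(2\lambda+1)R$. Apply Lemma \ref{lem:double} with $\sigma=1$ and $I_i=\<x_i,\beta^\circ\>+[-1,1]$, for every threshold $T_t$ and for $\Lambda\in\{\lambda,2\lambda\}$. Its hypothesis is (R2). All of these conclusions hold with probability at least $1-\delta/2$. We claim that they imply
\begin{equation}\label{eq:count}
N_{T_t}(c,\Lambda v)\le\poly(p,q,\kappa,L,1/\delta)\qquad\text{whenever }c\pm v\in\Sub(E_t).
\end{equation}
The theorem follows from \eqref{eq:count} with $\Lambda=\lambda$ and Lemma \ref{lem:correct}.

Write $E=E_t$, $T=T_t$, $a=a(c)$ and $b=\X v$. Since $\beta^\circ$ is feasible, $\ell(c\pm v)\le\ell(\beta^\circ)+E$. Lemma \ref{lem:growth} gives $\HH(a\pm b)\le2\kappa(E+B)$. Now $|a_i|+|b_i|=\max|a_i\pm b_i|$ and $H(\Lambda s)\le\Lambda^2H(s)$. Therefore
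\begin{equation}\label{eq:W}
\sum_iH(|a_i|+\Lambda|b_i|)\le W:=4\kappa\Lambda^2(E+B).
\end{equation}

Suppose first that $E\ge B$. Lemma \ref{lem:growth} and \eqref{eq:W} give
\[
N_T(c,\Lambda v)\le\frac{\ell(c+\Lambda v)+\ell(c-\Lambda v)-2\ell(c)}T\le\frac{4\kappa W+4B}T\le36\kappa^2\Lambda^2\frac ET .
\]

Suppose next that $E<B$, so that $W\le8\kappa\Lambda^2B$. By \eqref{eq:W}, at most $W$ indices have $|a_i|+\Lambda|b_i|>1$. For every other index, neither the projection $\mathcal P_i$ nor the cap at $1$ has any effect. So $N_T$ and $\widetilde N_T$ differ by at most $W$, both at $(c,v)$ and at $(c,\Lambda v)$. Lemma \ref{lem:double} and \eqref{eq:short} give
\[
N_T(c,\Lambda v)\le W+C\kappa\Lambda^2\big(2E/T+W+pL\big).
\]
Since $E/T=C_1q^2\varrho pL$, both bounds are of the form \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qr}]
We have
\[
\E[\rho_\tau(\xi_i-s)-\rho_\tau(\xi_i)]=\int_0^s\big(\P(\xi_i\le u)-\tau\big)\,du ,
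\]
which lies between $H(s)/(2\kappa_0)$ and $\kappa_0H(s)$. The support of $\rho_\tau''$ is $\{0\}$. For $A\subset[-2,2]$ and $|s|\le1$, the density bounds give $\P(\xi_i+s\in A)\le\kappa_0^2\,\P(\xi_i\in A)$. So (R1)--(R3) hold with $\kappa=2\kappa_0^2$.

Run the algorithm of Theorem \ref{thm:reg} until $E_t\le1/n$, and perform Steps 1 and 2 once more. Lemma \ref{lem:correct}(b) and \eqref{eq:count} apply to this step as well. In a last pass, store $S=\{i:|y_i-\eta_i|\le h_i\}$ and compute $g=\sum_{i\notin S}f_i'(\eta_i)x_i$.

Each term with $i\notin S$ is affine on $\K_t$, so \eqref{eq:reduced} differs from $\ell$ by a constant on $\K_t$. By Lemma \ref{lem:correct}(a), $\K_t$ is a neighborhood, relative to $B_p(R)$, of the compact set $\mathcal M$ of minimizers of $\ell$. Hence the points of $\mathcal M$ are local, and therefore global, minimizers of \eqref{eq:reduced}. The set of all minimizers of \eqref{eq:reduced} is convex and meets this neighborhood exactly in $\mathcal M$. It thus equals $\mathcal M$.

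To bound $|S|$, we split it into three parts.
\begin{itemize}
\item If $i\in S$ and $h_i\ge T_t$, then $\Delta_{2h_i}f_i(\eta_i)=2h_i-|y_i-\eta_i|\ge T_t$. There are at most $\sum_jN_{T_t}(\hb^t,2\lambda v_j)$ such indices, and \eqref{eq:count} bounds this sum.
\item By Lemma \ref{lem:growth}, at most $2\kappa(1+B)$ indices have $\eta_i\notin I_i$.
\item Every other $i\in S$ satisfies $|y_i-\mathcal P_i\<x_i,\hb^t\>|\le T_t\le1/n$. For a fixed $c$, the events $|y_i-\mathcal P_i\<x_i,c\>|\le2/n$ are independent and have probability at most $4\kappa_0/n$ each. Apply \eqref{eq:chernoff} and a union bound over a $1/n$-net of $B_p(R)$. With overwhelming probability, there are $\O(\kappa_0+pL)$ indices of this kind.
\end{itemize}
This proves the first statement.

For the second, $L=\O(\log n)$. Take $q=\lceil n^{\alpha'}\rceil$, with $\alpha'>0$ so small that the polynomial factors in $q$ and $L$ are $\O(n^{\min\{\alpha,1/2\}})$. Then $L/\log q=\O(1)$, and $n^{1/2}\poly(p)\le n+\poly(p)^2$.
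\end{proof}

\section{Proof of the lower bound}

We reduce from pointer chasing. Alice holds a map $P_A:[N]\to[N]$ and Bob holds a map $P_B:[N]\to[N]$. Let $P_j=P_A$ for odd $j$ and $P_j=P_B$ for even $j$. Set $a_0=1$ and $a_j=P_j(a_{j-1})$.

\begin{lemma}[\cite{nw}]\label{lem:nw}
Every randomized protocol with at most $k$ messages, in which Bob speaks first and which computes the parity of $a_k$ with error at most $1/3$, communicates $\Omega(N/k^2)-\O(k\log N)$ bits.
\end{lemma}

The instance below is a chain of nearly orthogonal directions, as in Nemirovski's lower bound for parallel optimization \cite{nem}. Each link of the chain is hidden among $N$ constraints.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\theta=1/(100k)$, $\mu=(k+1)^{-1/2}$ and $\nu=\theta\mu$. Let $d=\lceil6\theta^{-2}\log N\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_N\in\R^d$ with $|\<v_a,v_{a'}\>|\le\theta$ for $a\ne a'$. Put $p=(k+1)d$, and write $\beta=(b_0,\dots,b_k)$ with $b_j\in\R^d$. Consider the inequalities
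\begin{align}
\<v_1,b_0\>&\ge\mu-\nu,\label{eq:c1}\\
\<v_{P_j(a)},b_j\>-\<v_a,b_{j-1}\>&\ge-3\nu\qquad(j\in[k],\ a\in[N]),\label{eq:c2}\\
-\<v_a,b_k\>&\ge-2\nu\qquad(a\in[N]\text{ odd}).\label{eq:c3}
\end{align}

Suppose $a_k$ is even, and take $b_j=\mu v_{a_j}$, so that $\|\beta\|_2=1$. This point satisfies every inequality with slack at least $\nu$. In particular, the left side of \eqref{eq:c2} is $0$ if $a=a_{j-1}$, and is at least $-2\nu$ otherwise.

Suppose $a_k$ is odd. Then every $\beta$ violates some inequality by more than $2\nu$. Otherwise, following \eqref{eq:c1} and \eqref{eq:c2} along $a_0,\dots,a_k$ would give
\[
\<v_{a_k},b_k\>\ge\mu-3\nu-5k\nu\ge0.92\mu ,
\]
while \eqref{eq:c3} would give $\<v_{a_k},b_k\>\le4\nu\le0.04\mu$.

Divide each inequality by $2$ and write it as $\<x_i,\beta\>\ge c_i$. Then $\|x_i\|_2\le1$ and $n=\Theta(kN)$. The corresponding loss is $\max\{c_i+\sigma\xi_i-\<x_i,\beta\>,0\}$. With probability at least $0.99$,
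\[
\max_i\sigma|\xi_i|\le\sigma_k\log(100n)\le\nu/2 .
\]
On this event, $\min\ell=0$ if $a_k$ is even. If $a_k$ is odd, then at every $\beta$ some term of $\ell$ is at least $\nu/2>\sigma_k$.

Place the rows \eqref{eq:c2} with even $j$ at the end of the data. Bob knows these rows, and Alice knows all the others. Each player draws the noise for his or her own rows. They simulate an algorithm with $s$ passes and $M$ bits of memory by exchanging its state $2s$ times, after which both know its output. In his last message, Bob also reports whether all of his terms are at most $\sigma_k$ at the output. Alice makes the same check, and announces ``even'' if both checks succeed. The announcement is correct with probability at least $0.89$.

With an empty opening message from Bob, the protocol has $2s+2\le k$ messages, each of at most $M+1$ bits. Lemma \ref{lem:nw} gives $k(M+1)\ge\Omega(N/k^2)-\O(k\log N)$. Since $N\ge k^4$ and $k$ is large, $M=\Omega(N/k^3)=\Omega(n/k^4)$.
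\end{proof}

\end{document}
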